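\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\IAE}{\mathrm{IAE}}

\begin{document}
\title{Shot noise, time reversal and optimal diffusion approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shot noise models of a neuron are often replaced by a Gaussian Ornstein-Uhlenbeck (OU) process, although for nonnegative jumps this process is not their weak limit. Here, we determine how much can be gained by using another diffusion. The error is measured in total variation on a fixed grid of two or more equally spaced times. For every stationary shot noise, and more generally every stationary L\'evy-driven OU process, no stationary time-homogeneous one-dimensional diffusion improves on the best Gaussian OU process by more than a constant factor. The factor depends only on the grid, in units of the decay time. When the jumps have four moments, we compute the smallest error up to a remainder of the order of the excess kurtosis. It is an explicit multiple of the absolute skewness, and it is attained, on all such grids at once, by an affine image of the reciprocal of a Feller process. A lower bound of the same form holds for the transition laws of non-stationary diffusions started near the mean. Time homogeneity cannot be dropped: switching between two diffusions in step with the grid removes the skewness term.
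\end{abstract}

\section{Introduction}
Since the work of Stein \cite{Stein}, shot noise has been a basic model of the membrane voltage of a neuron, and it also serves for synaptic currents and conductances \cite{RG}. Inputs arrive at the times $t_k$ of a Poisson process of rate $\lambda$, have independent amplitudes $J_k$ distributed as $J$, and decay at rate $\alpha>0$. In the stationary regime they add up to
\begin{equation}\label{shot}
X(t)=\sum_{t_k\le t}J_ke^{-\alpha(t-t_k)}.
\end{equation}
The \emph{usual approximation} replaces $X$ by the Gaussian OU process with the same mean and covariance.

Tamborrino and Lansky \cite{TL} showed that, for $J\ge0$, this replacement is not backed by a limit theorem: the limits are non-Gaussian L\'evy-driven OU processes. They measured the integrated absolute error (IAE) of the usual approximation by simulation, and related it to the negative values taken by the Gaussian process. This leaves open whether a better chosen diffusion, for instance a nonnegative one with state-dependent noise, can remove the error.

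For the stationary distribution alone, the answer is yes. Diffusions with a prescribed marginal density and exponential autocorrelation are constructed in \cite{BSS}, and state-dependent noise gives steady-state approximations of higher order in \cite{BDF}. For example, the shot noise with exponential jumps has the same gamma marginal and the same covariance as a Feller process. With two observation times an obstruction appears. A stationary diffusion on an interval is reversible in time, while Weiss \cite{Weiss} proved that a non-Gaussian autoregression is not. Third-order correlations are a classical test of reversibility \cite{Pomeau}, and the entropy production of linear systems with Poisson noise is studied in \cite{Lucente,DiBello}. To our knowledge, neither the size of the smallest error achievable by a diffusion nor a diffusion achieving it has been identified.

These are the two aims of this paper. We fix a finite grid of equally spaced times. First, we prove that the best Gaussian OU process is optimal among stationary diffusions up to a constant factor, uniformly over all rates and jump distributions (Theorem \ref{T1}). This is a form of Weiss's theorem with a linear, and hence optimal, stability estimate. It gives a quantitative version of \cite[Theorem 2]{TL} that holds against every stationary diffusion (Corollary \ref{C1}). Then, assuming four moments, we find the sharp constant when the skewness dominates the kurtosis, together with a diffusion that attains it (Theorem \ref{T2}). Finally, in that regime, we show that the order of the lower bound survives without stationarity (Theorem \ref{T3}), but not without time homogeneity (Theorem \ref{T4}).

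Several tools are classical. The differencing in the proof of Theorem \ref{T1} comes from the Darmois-Skitovich theorem \cite{KLR}, whose stability in weak metrics is studied, e.g., in \cite{Gab}. Truncated third and fourth moments are the measure of non-normality used by Hall \cite{Hall}. Edgeworth expansions in total variation are treated in \cite{BR,BC}, and the proof of Theorem \ref{T3} uses Kolmogorov's cycle criterion \cite{Kelly}.

\section{Stationary shot noise and integrated absolute error}\label{S2}
Let $L$ be a non-deterministic L\'evy process with L\'evy measure $\nu$ and Gaussian variance $\sigma_0^2\ge0$. Assume $\int_{|x|>1}\log|x|\,\nu(dx)<\infty$. This is the condition for
\[
dX(t)=-\alpha X(t)dt+dL(t)
\]
to have a stationary solution \cite[Section 17]{Sato}, and $X$ always denotes that solution. The shot noise \eqref{shot} is the case of a compound Poisson $L$. The OU-Gamma and OU-inverse Gaussian limits of \cite{TL} are also included.

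Let $M_k$ be the $k$th cumulant of $L(1)$, so that $M_k=\lambda\E[J^k]$ for \eqref{shot}. When they exist, the mean, variance, skewness and excess kurtosis of $X(0)$ are
\[
m=\frac{M_1}{\alpha},\qquad s^2=\frac{M_2}{2\alpha},\qquad
\gamma=\frac{2\sqrt{2\alpha}\,M_3}{3M_2^{3/2}},\qquad \kappa=\frac{\alpha M_4}{M_2^2}.
\]
The Cauchy-Schwarz inequality gives $M_3^2\le M_2M_4$, hence $\gamma^2\le\kappa$. We write $Y_G$ for the usual approximation.

Fix $\Delta>0$ and $n\ge1$, and put $r=e^{-\alpha\Delta}$. For a process $Y$, let $\mathbf Y=(Y(0),Y(\Delta),\ldots,Y(n\Delta))$. We extend the IAE of \cite{TL} to several times by
\[
\IAE_n(X,Y)=\|\Law(\mathbf X)-\Law(\mathbf Y)\|,
\]
where $\Law$ denotes the law and $\|\cdot\|$ the total variation norm, i.e.\ the $L^1$ norm for densities. \emph{Throughout, $c$ and $C$ are positive constants that depend only on $\alpha\Delta$ and $n$.}

By a \emph{diffusion} we mean a regular time-homogeneous diffusion on an interval. Its transition kernel has a symmetric, jointly continuous density with respect to the speed measure \cite[Section 4.11]{IM}. Its stationary law, if there is one, is the normalised speed measure \cite[Chapter II]{BS}. We call a process \emph{reversible} if it is stationary and has the law of its time reversal. Thus every stationary diffusion is reversible. So is every function of a stationary reversible Markov process in any dimension.

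\section{Gaussian OU process as a nearly optimal diffusion approximation}
We measure the irreversibility of $X$ by
\[
\delta=\sup_{u,v\in\R}|\Phi(u,v)-\Phi(v,u)|,\qquad \Phi(u,v)=\E[e^{iuX(0)+ivX(\Delta)}].
\]
No moments are assumed in this section.

\begin{theorem}\label{T1}
There is a stationary Gaussian OU process $Y_0$ with decay rate $\alpha$ such that
\[
\IAE_n(X,Y_0)\le C\delta\le 2C\,\IAE_n(X,Y)
\]
for every reversible process $Y$, and in particular for every stationary diffusion. If $s<\infty$ and the jumps of $L$ are at most $s$ in absolute value, one can take $Y_0=Y_G$.
\end{theorem}
\begin{proof} See Section \ref{P1}. \end{proof}

When $\delta$ is small, $Y_0$ is the usual approximation computed after the rare large jumps have been removed. Since $\delta$ involves only characteristic functions, the error of a diffusion is already visible with trigonometric test functions.

\begin{corollary}\label{C1}
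Let $Y$ be any reversible process.
\begin{enumerate}
\item If $L$ is nondecreasing and $X'$ is an independent copy of $X$, then
\[
\IAE_n(X,Y)\ge c\,\E\left[\frac{|X(0)-X'(0)|}{X(0)+X'(0)}\right].
\]
\item For the shot noise \eqref{shot}, $\IAE_n(X,Y)\ge c\min(1,\sqrt{\alpha/\lambda})$ if $J\ge0$, and $\IAE_n(X,Y)\ge c\min(1,\alpha/\lambda)$ for real $J$.
\end{enumerate}
\end{corollary}
\begin{proof} See Section \ref{PC}. \end{proof}

Hence, whatever its rate and jump distribution, a nonnegative shot noise is close to a stationary diffusion only to the extent that its relative fluctuations are small. By Theorem \ref{T2} below, the two orders in part 2 are attained by constant jumps and by symmetric jumps $\pm1$, respectively.

\section{Optimal diffusion approximation of the shot noise}
In this section we assume that $L(1)$ has a finite fourth moment.

\subsection{The reciprocal Feller process}
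Let $U_1,\ldots,U_N$ be independent centred stationary Gaussian OU processes with covariance $e^{-\alpha|t|/2}$, and set
\begin{equation}\label{V}
V=\frac1N\sum_{a=1}^NU_a^2 .
\end{equation}
This is a stationary Feller process, $dV=\alpha(1-V)dt+2\sqrt{\alpha V/N}\,dB$, with $B$ a Brownian motion. For $N\ge2$ it does not reach zero, and $Z=1/V$ is a stationary diffusion with
\[
dZ=\alpha Z\bigl(1-(1-4/N)Z\bigr)dt-2\sqrt{\alpha/N}\,Z^{3/2}dB.
\]
It is known in finance as the $3/2$ model \cite{AG}. For $\gamma\ne0$ we define
\begin{equation}\label{Ystar}
N=4+\lceil32/\gamma^2\rceil,\qquad \varepsilon=\mathrm{sgn}(\gamma)\sqrt{2/N},\qquad
Y_*=m+\frac{s}{\varepsilon}\,(Z-1-\varepsilon^2).
\end{equation}
For $\gamma=0$ we set $Y_*=Y_G$. Note that $Y_*$ depends neither on $\Delta$ nor on $n$.

Let $\mathbf G=(G_0,\ldots,G_n)$ be centred Gaussian with $\E[G_jG_k]=r^{|j-k|}$. With $H(x)=x^3-3x$ and $\beta=(1-r^3)/(1-r^2)^{3/2}$, put
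\[
p_+(x_0,\ldots,x_n)=\frac16H(x_0)+\frac\beta6\sum_{j=1}^nH\left(\frac{x_j-rx_{j-1}}{\sqrt{1-r^2}}\right),\qquad
p_-(x_0,\ldots,x_n)=p_+(x_n,\ldots,x_0),
\]
\[
A_n=\E|p_+(\mathbf G)|,\qquad B_n=\tfrac12\E|p_+(\mathbf G)-p_-(\mathbf G)|.
\]

\begin{theorem}\label{T2}
Every reversible process $Y$ satisfies
\begin{equation}\label{low}
\IAE_n(X,Y)\ge B_n|\gamma|-C\kappa .
\end{equation}
For the stationary diffusions $Y_*$ and $Y_G$,
\begin{equation}\label{up}
\bigl|\IAE_n(X,Y_*)-B_n|\gamma|\bigr|\le C\kappa,\qquad
\bigl|\IAE_n(X,Y_G)-A_n|\gamma|\bigr|\le C\kappa .
\end{equation}
Moreover, $\Law(\mathbf Y_*)$ is within $C\kappa$ of the equal mixture of $\Law(\mathbf X)$ and its time reversal.
\end{theorem}
\begin{proof} See Section \ref{P2}. \end{proof}

The last statement explains the result. Tossing a coin to decide whether to run $X$ forwards or backwards gives a best reversible approximation. This mixture has jumps, but to first order it has the same sampled laws as the diffusion \eqref{Ystar}.

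\begin{proposition}\label{Prop}
We have
\[
B_n\ge B_1=\frac{r}{4\sqrt{\pi(1-r)}}\left(1+\sqrt{8(1+r)}\;e^{-\frac{1+2r}{1+r}}\right),\qquad
\lim_{n\to\infty}\frac{B_n}{A_n}=r\sqrt{\frac{3(1+r)}{2(1+r+r^2)}}.
\]
\end{proposition}
\begin{proof} See Appendix \ref{App}. \end{proof}

\subsection{Examples}
For a fixed jump distribution with $\E[J^3]\neq0$, $|\gamma|$ is proportional to $\lambda^{-1/2}$ and $\kappa$ to $\lambda^{-1}$. Theorem \ref{T2} then gives the exact asymptotics of the optimal error as $\lambda\to\infty$. Table \ref{Tab} lists four nonnegative models in terms of the coefficient of variation $\omega=s/m$. The regime $\omega\to0$ is that of a large mean input, in which the simulations of \cite{TL} show the usual approximation improving.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}\hline
Model & $\gamma$ & $\kappa$ & Smallest $\IAE_n$ of a stationary diffusion\\ \hline
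Constant jumps (OU-Poisson) & $4\omega/3$ & $2\omega^2$ & $4B_n\omega/3+O(\omega^2)$\\ \hline
Exponential jumps & $2\omega$ & $6\omega^2$ & $2B_n\omega+O(\omega^2)$\\ \hline
OU-Gamma & $8\omega/3$ & $12\omega^2$ & $8B_n\omega/3+O(\omega^2)$\\ \hline
OU-inverse Gaussian & $4\omega$ & $30\omega^2$ & $4B_n\omega+O(\omega^2)$\\ \hline
\end{tabular}
\caption{Optimal errors, from $\gamma=\frac43\omega M_1M_3/M_2^2$ and $\kappa=2\omega^2M_1^2M_4/M_2^3$.}\label{Tab}
\end{table}

In each case, the ratio of the optimal error to that of $Y_G$ tends to $B_n/A_n$ as $\omega\to0$. If we then let $n\to\infty$, the ratio is about $0.43$ for $\alpha\Delta=1$ and $0.93$ for $\alpha\Delta=0.1$, and it tends to $1$ as $\alpha\Delta\to0$. With ten observations per membrane time constant, the best diffusion thus removes only about $7\%$ of the error. On the other hand, $B_1/A_1\to0$ as $\alpha\Delta\to\infty$, so the constant in Theorem \ref{T1} must depend on the grid.

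\subsection{Results for non-stationary diffusions}
The IAE in \cite{TL} compares the laws at one time of processes with a common initial value. Let $P(x,\cdot)$ be the transition kernel of $X$ over time $\Delta$.

\begin{theorem}\label{T3}
Let $Q$ be the transition kernel over time $\Delta$ of a diffusion whose state space contains $[m-s,m+s]$. The diffusion need not have a stationary law. Then
\[
\frac1{2s}\int_{m-s}^{m+s}\|P(x,\cdot)-Q(x,\cdot)\|\,dx\ge c|\gamma|-C\kappa .
\]
For the kernel of $Y_G$, the integrand is at most $C(|\gamma|+\kappa)$ for every $x$.
\end{theorem}
\begin{proof} See Section \ref{P3}. \end{proof}

The situation changes when the coefficients may depend on time.

\begin{theorem}\label{T4}
There are two diffusions on $\R$, depending on the law of $X$ and on $\Delta$, with the following property. If $Y$ starts from $\Law(X(0))$ and follows them alternately, each for a time $\Delta/2$, then $\IAE_n(X,Y)\le C\kappa$.
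\end{theorem}
\begin{proof} See Section \ref{P4}. \end{proof}

For a fixed nonnegative jump distribution this error is $O(\lambda^{-1})$, against the order $\lambda^{-1/2}$ of the best stationary diffusion.

\section{Discussion}
The error of the Gaussian approximation has two parts. One is symmetric under time reversal, and the nonlinear drift and noise of \eqref{Ystar} remove its leading, skewness-driven term. The other reflects the sudden rise and slow decay of each input. No stationary diffusion reproduces it, and by Theorem \ref{T1} it is at least a fixed fraction of the error of the best Gaussian OU process. Choosing a diffusion with the correct state space or marginal law therefore cannot improve on the order of that error. This supports the proposal of \cite{TL} to keep the jumps in the approximating model.

Our results have the following limits. The constants are not uniform in the grid. When $|\gamma|=O(\kappa)$, we obtain optimality up to a constant factor only. Theorem \ref{T3} does not cover transients from initial values many standard deviations below the mean. Coordinates of irreversible multidimensional diffusions and first passage times are not treated.

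\section{Proofs}
We rescale time so that $\alpha=1$. Both $\delta$ and the errors are invariant under a common affine change of the state variable. Except in Sections \ref{P1} and \ref{PC}, we assume four moments and take $m=0$, $s=1$, so that $M_2=2$ and $M_4=4\kappa$. In Lemma \ref{L1} and Theorems \ref{T2}--\ref{T4} we may assume that $\kappa$ is smaller than a suitable constant, since otherwise the claims follow from $\gamma^2\le\kappa$ by enlarging $C$.

\subsection{Two expansions in total variation}
Let $\phi$ be the standard normal density and $\varphi$ the density of $\mathbf G$. For a symmetric array $T=(T_{jkl})_{0\le j,k,l\le n}$, let $\varphi[T]$ be the signed density with Fourier transform
\[
\Bigl(1+\frac{i^3}{6}\sum_{j,k,l}T_{jkl}u_ju_ku_l\Bigr)\widehat\varphi(u).
\]
Equivalently, $\varphi[T]=(1+p)\varphi$, where $p$ is the cubic polynomial that is orthogonal in $L^2(\varphi)$ to all polynomials of degree at most two and has $\E[p(\mathbf G)G_jG_kG_l]=T_{jkl}$. For $j\le k\le l$ put
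\[
T^+_{jkl}=r^{k+l-2j},\qquad T^0_{jkl}=r^{l-j},\qquad T^-_{jkl}=r^{2l-j-k}.
\]
If $\xi$ is a linear function of $\mathbf G$ with variance one, then $\E[H(\xi)G_jG_kG_l]=6\E[\xi G_j]\E[\xi G_k]\E[\xi G_l]$. Hence
\[
\E[p_+(\mathbf G)G_jG_kG_l]=r^{j+k+l}\Bigl(1+(1-r^3)\sum_{a=1}^jr^{-3a}\Bigr)=T^+_{jkl}.
\]
Reversing the coordinates preserves $\varphi$ and exchanges $T^+$ and $T^-$. Thus $\varphi[\gamma T^\pm]=(1+\gamma p_\pm)\varphi$.

The first lemma needs no smoothness of the jump distribution, because the random arrival times provide it.

\begin{lemma}\label{L1}
(a) Let $\xi$ be $X(0)$ or $(X(\Delta)-rX(0))/\sqrt{1-r^2}$, and let $g$ be its third cumulant, namely $\gamma$ or $\beta\gamma$. Then $\|\Law(\xi)-(1+gH/6)\phi\|\le C\kappa$.

(b) $\|\Law(\mathbf X)-\varphi[\gamma T^+]\|\le C\kappa$.
\end{lemma}
\begin{proof}
(a) It suffices to treat a centred compound Poisson $L$. Indeed, replace the Gaussian part and the compensated jumps smaller than $\eta$ by symmetric jumps $\pm\eta$ with the same variance, and let $\eta\to0$. Then $\gamma$ and $\kappa$ converge, $\Law(\xi)$ converges weakly, and the norm is weakly lower semicontinuous.

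In law, $\xi=c_0\int_0^{t_0}e^{-t}dL(t)$, where $(c_0,t_0)$ is $(1,\infty)$ or $((1-r^2)^{-1/2},\Delta)$. Write $\mu=\Law(\xi)$, $f_0=(1+gH/6)\phi$ and $u_0=\kappa^{-1/8}$. Fix a smooth even $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $k$ have Fourier transform $\chi(u/u_0)$. Then $\int(1+x^2)|k(x)|dx\le C$.

\emph{Low frequencies.} By the L\'evy-Khintchine formula,
\[
\widehat\mu(u)=\exp\bigl(-u^2/2-igu^3/6+z(u)\bigr),\qquad |z(u)|\le C\kappa u^4,\quad |z'(u)|\le C\kappa|u|^3 .
\]
For $|u|\le2u_0$, the terms $gu^3$ and $z(u)$ are bounded. Since $g^2\le C\kappa$, on this range
\[
|\widehat\mu-\widehat f_0|+|\widehat\mu'-\widehat f_0'|\le C\kappa(1+|u|^9)e^{-u^2/2}.
\]
The inequality $\|f\|_1\le\|\widehat f\|_2+\|\widehat f'\|_2$ now gives $\|(\mu-f_0)*k\|\le C\kappa$. It also gives $\|f_0-f_0*k\|\le Ce^{-u_0^2/4}\le C\kappa$.

\emph{High frequencies.} It remains to bound $\|\mu-\mu*k\|$. Let $x_a$ be the jump sizes of $L$ in $[0,\Delta]$. Given these, $\xi$ equals $\sum_ax_a\zeta_a$ plus an independent term, where the $\zeta_a$ are independent copies of $\zeta=c_0e^{-t}$ with $t$ uniform on $[0,\Delta]$. The modulus of the characteristic function of $\zeta$ is at most $1-cu^2$ near zero, is less than one for $u\ne0$, and is $O(1/|u|)$ at infinity. It is therefore at most $(1+c_1u^2)^{-1/2}$ for some $c_1=c_1(\Delta)>0$.

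Put $\theta=\Delta/12$ and $S=\sum_a\min(x_a^2,\theta)$. As $\min(x^2,\theta)\ge x^2-x^4/\theta$,
\[
\E[S]\ge\Delta(2-4\kappa/\theta)\ge3\Delta/2,\qquad \mathrm{Var}(S)\le4\Delta\kappa .
\]
So $\mathbb P(S<\Delta)\le C\kappa$. Let $\mu_0=\mathbb P(\xi\in\cdot\,,S\ge\Delta)$. By concavity of the logarithm,
\[
\prod_a(1+c_1u^2x_a^2)\ge(1+c_1\theta u^2)^{S/\theta},
\]
whence $|\widehat\mu_0(u)|\le(1+c_1\theta u^2)^{-6}$. The transform of $f=\mu_0-\mu_0*k$ vanishes on $[-u_0,u_0]$, so $f$ is a function with $\|f\|_2\le Cu_0^{-11}$. Also $\int x^2|f(x)|dx\le C$. Splitting at $|x|=\kappa^{-1/2}$ gives
\[
\|f\|_1\le C\kappa^{-1/4}\kappa^{11/8}+C\kappa\le C\kappa .
\]
Together with $\|\mu-\mu_0\|\le C\kappa$, this proves (a).

(b) The vector $\mathbf X$ is an invertible linear image of $X(0)$ and the $n$ standardised innovations, which are independent. Multiply the expansions in (a). The terms linear in $\gamma$ give $\gamma p_+\varphi$, and those of higher order have norm at most $C\gamma^2\le C\kappa$.
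\end{proof}

For the second lemma we use the following result \cite[Theorem 19.5]{BR}; see also \cite{BC}. Consider $N$ independent copies of a centred random vector that has a density and moments of all orders. The law of their sum divided by $\sqrt N$ differs from its one-term Edgeworth expansion by $O(1/N)$ in total variation.

Write $F_b(w)=w/(1-bw)-b$. Functions are applied to vectors coordinatewise.

\begin{lemma}\label{L2}
(a) For $V$ as in \eqref{V}, $\varepsilon=\pm\sqrt{2/N}$ and $W=(1-V)/\varepsilon$, we have $\|\Law(\mathbf W)-\varphi[-2\varepsilon T^0]\|\le C\varepsilon^2$.

(b) Let $0<\eta\le1$, $|b|\le\eta$ and $\max|T_{jkl}|\le\eta$. Let $F$ be measurable, with $F(w)=F_b(w)$ for $|w|\le1/(2\eta)$. For any random vector $\mathbf W$,
\[
\bigl\|\Law(F(\mathbf W))-\varphi[T+2b(T^++T^0+T^-)]\bigr\|\le\|\Law(\mathbf W)-\varphi[T]\|+C\eta^2 .
\]
\end{lemma}
\begin{proof}
(a) The vector $(U_1(j\Delta)^2)_{j}$ has a density, covariances $2r^{|j-k|}$ and third cumulants $8T^0$. So $\mathbf W$ has the covariance of $\mathbf G$ and third cumulants $-8T^0/(N^2\varepsilon^3)=-2\varepsilon T^0$. Apply the quoted result.

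(b) Taking images does not increase the norm, so it suffices to expand the image of $\varphi[T]$. We may assume $\eta\le1/8$. Let $D=[-1/(4\eta),1/(4\eta)]^{n+1}$. For $y\in D$ and $0\le t\le1$, put
\[
d_j=1+tby_j+t^2b^2\in[3/4,3/2],\qquad w_j=\frac{y_j+tb}{d_j},\qquad q(t,y)=\varphi[tT](w)\prod_jd_j^{-2}.
\]
For $t=1$, the map $y\mapsto w$ inverts $F_b$. It sends $D$ onto a box $D'$ lying between the centred cubes of half-sides $1/(8\eta)$ and $1/(2\eta)$. Thus $q(1,\cdot)$ is the image under $F$ of the restriction of $\varphi[T]$ to $D'$. The Gaussian tails outside $D'$ and $D$ contribute $O(\eta^2)$.

On $D$ we have $|w_j|\ge\frac23(|y_j|-1)$, and each derivative in $t$ produces a factor $O(\eta)$. Hence $|\partial_t^2q|\le C\eta^2(1+|y|)^Ce^{-c|y|^2}$. By Taylor's formula, up to $O(\eta^2)$ in $L^1(D)$,
\[
q(1,y)=\varphi[T](y)-b\sum_j\partial_{y_j}\bigl((y_j^2-1)\varphi(y)\bigr).
\]
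The second term, including its sign, has Fourier transform $i^3b\sum_ju_j(\Sigma u)_j^2\,\widehat\varphi(u)$, where $\Sigma_{jk}=r^{|j-k|}$. It corresponds to the array
\[
2b(\Sigma_{jk}\Sigma_{jl}+\Sigma_{jk}\Sigma_{kl}+\Sigma_{jl}\Sigma_{kl})=2b(T^++T^0+T^-)_{jkl}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{T1}}\label{P1}
If $Y$ is reversible, the characteristic function of $(Y(0),Y(\Delta))$ is symmetric and lies within $\IAE_n(X,Y)$ of $\Phi$. This gives the second inequality. We prove the first in three steps.

\emph{Normalisation.} The law of $X(0)$ is infinitely divisible, with Gaussian variance $\sigma_0^2/2$ and L\'evy measure $\Pi(\cdot)=\int_0^\infty\nu(e^t\,\cdot)dt$ \cite[Section 17]{Sato}. Write $\E[e^{iuX(0)}]=e^{-\Psi(u)}$ with $\Psi$ continuous and $\Psi(0)=0$. The function
\[
\ell\mapsto\frac{\sigma_0^2}{2\ell^2}+\int\min(1,x^2/\ell^2)\,\Pi(dx)
\]
is continuous and tends to $0$ as $\ell\to\infty$. It tends to infinity as $\ell\to0$, because $\Pi$ has infinite mass unless $\nu=0$. Rescale $X$ so that it equals $1$ at $\ell=1$. Then $0\le\mathrm{Re}\,\Psi\le2$ on $[-2,2]$. Define
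\[
K=\int_{|x|\le1}x^3\,\Pi(dx),\qquad R=\int\min(1,x^4)\,\Pi(dx),
\]
and note that $|K|,R\le1$.

\emph{Irreversibility controls $K$ and $R$.} We claim that
\begin{equation}\label{KR}
|K|+R\le C\delta .
\end{equation}
We may assume $\delta\le e^{-4}/2$. Since $X(\Delta)-rX(0)$ is independent of $X(0)$,
\[
\Phi(u,v)=\exp\bigl(-\Psi(u+rv)-\Psi(v)+\Psi(rv)\bigr).
\]
Hence $|\Phi|\ge e^{-4}$ on $[-1,1]^2$, and there $|e^{\Lambda}-1|\le e^4\delta\le1/2$, where
\[
\Lambda(u,v)=\Psi(u+rv)-\Psi(v+ru)+[\Psi(v)-\Psi(rv)]-[\Psi(u)-\Psi(ru)].
\]
As $\Lambda$ is continuous and $\Lambda(0,0)=0$, it follows that $|\Lambda|\le2e^4\delta$ on the square.

Let $0<a\le a_0=r(1-r^2)$. At the point $(-a,0)$, take successive differences of $\Lambda$ with the increments
\[
(a,0),\qquad(0,a/r),\qquad \frac{a}{1-r^2}(1,-r).
\]
All eight points involved lie in the square. The three differences annihilate functions of $v$, of $u$ and of $v+ru$, respectively, and each increment raises $u+rv$ by $a$. What remains is
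\[
\Psi(2a)-3\Psi(a)+3\Psi(0)-\Psi(-a)=2\int(1-\cos ax)(e^{iax}-1)\,\Pi(dx),
\]
and its modulus is at most $16e^4\delta$. Taking real and imaginary parts,
\[
\int(1-\cos ax)^2\,\Pi(dx)\le8e^4\delta,\qquad
\Bigl|\int(1-\cos ax)\sin ax\;\Pi(dx)\Bigr|\le8e^4\delta .
\]
Since $\int_0^{a_0}(1-\cos ax)^2da\ge c\min(1,x^4)$, the first bound gives $R\le C\delta$. Moreover,
\[
\bigl|(1-\cos a_0x)\sin a_0x-\tfrac12a_0^3x^3\mathbf 1_{|x|\le1}\bigr|\le C\min(1,x^4),
\]
so the second gives $|K|\le C(\delta+R)$. This proves \eqref{KR}.

\emph{Construction of $Y_0$.} If $R>1/4$, any $Y_0$ has error at most $2\le8R$, so assume $R\le1/4$. Put $\nu_k=\int_{|x|\le1}x^k\nu(dx)$. Integrating over $t$ in the definition of $\Pi$ yields
\begin{align*}
1&=\tfrac12(\sigma_0^2+\nu_2)+\int_{|x|>1}(\tfrac12+\log|x|)\,\nu(dx),\\
K&=\tfrac13\nu_3+\tfrac13\int_{|x|>1}\mathrm{sgn}(x)\,\nu(dx),\\
R&=\tfrac14\nu_4+\int_{|x|>1}(\tfrac14+\log|x|)\,\nu(dx).
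\end{align*}
Write $X=X_1+X_2$, where $X_2$ is the shot noise formed by the jumps of modulus greater than one. Then $X_1$ is a stationary L\'evy-driven OU process independent of $X_2$. Its variance lies in $[1-2R,1]\subset[1/2,1]$, its third cumulant is at most $|K|+4R/3$ in modulus, and its fourth cumulant is at most $R$. Let $Y_0$ be the usual approximation of $X_1$, independent of $X_2$. By Lemma \ref{L1},
\[
\IAE_n(X,Y_0+X_2)\le\IAE_n(X_1,Y_0)\le C(|K|+R).
\]
Subadditivity of $\min(1,|\cdot|)$ and Campbell's formula give
\begin{equation}\label{big}
\E[\min(1,|X_2(0)|)]\le\int_{|x|>1}(1+\log|x|)\,\nu(dx)\le4R .
\end{equation}
Translating $\Law(\mathbf Y_0)$ by a vector $z$ changes it by at most $C\min(1,|z|)$ in norm. Thus $\IAE_n(Y_0+X_2,Y_0)\le CR$, and \eqref{KR} completes the estimate.

If the jumps are bounded by $s$, the normalisation holds with $s=1$. Then $X_2=0$, and we can take $Y_0=Y_G$. \qed

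\subsection{Proof of Corollary \ref{C1}}\label{PC}
Keep the notation above, now with $\sigma_0=0$. By \eqref{KR}, $\IAE_n(X,Y)\ge c(|K|+R)$. We may assume $R\le1/4$, so that $\nu_2\ge1$.

For part 2, H\"older's inequality gives $4R\ge\nu_4\ge\nu_2^2/\lambda$. For $J\ge0$ it gives $3K\ge\nu_3\ge\nu_2^{3/2}/\sqrt\lambda$.

For part 1, let $m_1=\E[X_1(0)]$. Then $m_1\ge\nu_1\ge\nu_2\ge1$, and $\nu_1\nu_3\ge\nu_2^2$ gives $1/m_1\le3K$. With all processes evaluated at time zero,
\[
\frac{|X-X'|}{X+X'}\le\mathbf 1_{X_1<m_1/2}+\frac{2|X_1-X_1'|}{m_1}+2\min(1,X_2)+2\min(1,X_2').
\]
By Chebyshev's inequality and \eqref{big}, the expectation is at most $4/m_1^2+2\sqrt2/m_1+16R\le21K+16R$. \qed

\subsection{Proof of Theorem \ref{T2}}\label{P2}
Let $\mu_+=\Law(\mathbf X)$ and let $\mu_-$ be its reversal. By Lemma \ref{L1},
\begin{equation}\label{pm}
\|\mu_\pm-(1+\gamma p_\pm)\varphi\|\le C\kappa .
\end{equation}
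Since $\mathbf Y_G$ has density $\varphi$, this gives the second estimate in \eqref{up}. It also gives $\frac12\|\mu_+-\mu_-\|=B_n|\gamma|+O(\kappa)$. If $Y$ is reversible, $\Law(\mathbf Y)$ is equally far from $\mu_+$ and $\mu_-$, and \eqref{low} follows from the triangle inequality.

For $\gamma=0$ the remaining claims follow from \eqref{pm}. Otherwise $Y_*=F_\varepsilon(W)$ with $W=(1-V)/\varepsilon$. Apply Lemma \ref{L2} with $b=\varepsilon$ and $\eta=2|\varepsilon|$. The terms in $T^0$ cancel, and
\[
\|\Law(\mathbf Y_*)-\varphi[2\varepsilon(T^++T^-)]\|\le C\varepsilon^2 .
\]
By \eqref{Ystar}, $\varepsilon=\gamma/4+O(|\gamma|^3)$. Comparing with \eqref{pm}, we get $\|\Law(\mathbf Y_*)-\frac12(\mu_++\mu_-)\|\le C\kappa$. The mixture is at distance $\frac12\|\mu_+-\mu_-\|$ from $\mu_+$, which gives the first estimate in \eqref{up}. \qed

\subsection{Proof of Theorem \ref{T3}}\label{P3}
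Let $g(x,y)$ be the transition density of $Y_G$, and put $h(x,y)=\frac\beta6H\bigl((y-rx)/\sqrt{1-r^2}\bigr)$. By Lemma \ref{L1}(a), $P(x,\cdot)$ is within $C\kappa$ of $g(x,\cdot)(1+\gamma h(x,\cdot))$ for every $x$. This proves the last assertion.

The absolutely continuous part of $Q(x,\cdot)$ has a density $f(x,y)=q(x,y)w(y)$, where $q$ is symmetric and $w$ is the density of the absolutely continuous part of the speed measure. Hence
\[
f(x,y)f(y,z)f(z,x)=f(y,x)f(z,y)f(x,z),
\]
and the same identity holds for $g$. On $[-1,1]^2$, where $g\ge c$, write $f=g(1+\gamma h+e)$. If $I$ denotes the average in the statement, then $\iint_{[-1,1]^2}|e|\le C(I+\kappa)$.

For $x,y,z\in[-1,1]$, let $S$ be the sum of $|e|$ over the six ordered pairs, and let
\[
\Theta=h(x,y)+h(y,z)+h(z,x)-h(y,x)-h(z,y)-h(x,z).
\]
Dividing the two cycle identities and expanding gives $|\gamma\Theta|\le C(\gamma^2+S)$ when $S\le1$. When $S>1$ the same inequality is trivial. Now
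\[
(y-rx)^3-(x-ry)^3=(1+r^3)(y^3-x^3)+3r(1+r)xy(x-y).
\]
The pure cubes and the linear terms of $H$ telescope around the cycle, so $\Theta$ is a nonzero multiple of $(x-y)(y-z)(z-x)$. Integrating over $[-1,1]^3$ yields $|\gamma|\le C(\gamma^2+I+\kappa)\le C(I+\kappa)$. \qed

\subsection{Proof of Theorem \ref{T4}}\label{P4}
If $\gamma=0$, take both diffusions equal to $Y_G$. Otherwise put $\rho=\sqrt r$. Let $\varphi_\rho(x,y)=\phi(x)g_\rho(x,y)$ be the standard bivariate normal density with correlation $\rho$. Let $p$ be the cubic polynomial associated, for this density, with the array $T_{000}=T_{111}=0$, $T_{001}=T_{011}=1$.

\emph{One half-step.} Apply Lemma \ref{L2} on the grid $\{0,\Delta/2\}$ with $b=\varepsilon/3$ and $\eta=2|\varepsilon|$. Choose $F$ to be an increasing diffeomorphism from the state space $\{w:\varepsilon w<1\}$ of $W$ onto $\R$. Then $F(W)$ is a stationary diffusion on $\R$. Its two-time law is within $C\varepsilon^2$ of $(1+ap)\varphi_\rho$, where $a=-\frac23\rho(1-\rho)\varepsilon$. In particular, its marginal is within $C\varepsilon^2$ of $\phi$. Consecutive admissible values of $\varepsilon$ differ by $O(|\varepsilon|^3)$. So for every small $a\neq0$ there is a diffusion on $\R$ whose kernel $Q_a$ over time $\Delta/2$ satisfies
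\begin{equation}\label{half}
\int\phi(x)\|Q_a(x,\cdot)-\widetilde Q_a(x,\cdot)\|\,dx\le Ca^2,\qquad \widetilde Q_a=g_\rho(1+ap).
\end{equation}

\emph{Two half-steps.} Take $a_1=\gamma\rho(1+2\rho)/3$ and $a_2=-\gamma\rho(2+\rho)/3$. Writing $\otimes$ for the joint measure built from an initial law and kernels,
\[
\phi\otimes Q_{a_1}\otimes Q_{a_2}-\phi\otimes\widetilde Q_{a_1}\otimes\widetilde Q_{a_2}
=\phi\otimes(Q_{a_1}-\widetilde Q_{a_1})\otimes Q_{a_2}+\phi\otimes\widetilde Q_{a_1}\otimes(Q_{a_2}-\widetilde Q_{a_2}).
\]
Both terms have norm at most $C\gamma^2$ by \eqref{half}. For the second we also use $|1+a_1p|\le2+a_1^2p^2$ and $\|Q_{a_2}(y,\cdot)-\widetilde Q_{a_2}(y,\cdot)\|\le C(1+|y|)^3$. Thus, up to $O(\gamma^2)$, the three-time law is
\[
\bigl(1+a_1p(x,y)+a_2p(y,z)\bigr)\phi(x)g_\rho(x,y)g_\rho(y,z).
\]
Its $(x,z)$-marginal has the form $\varphi[T]$ on the grid $\{0,\Delta\}$. Computing third moments by conditioning on $y$ gives $T_{000}=T_{111}=0$ and
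\[
T_{001}=\rho a_1+\rho^2a_2=\tfrac13\gamma r(1-r),\qquad
T_{011}=\rho^2a_1+\rho a_2=-\tfrac23\gamma r(1-r).
\]
Therefore $T+\frac\gamma3(T^++T^0+T^-)=\gamma T^+$.

\emph{Conclusion.} Transform both diffusions by an increasing diffeomorphism of $\R$ that agrees with $F_{\gamma/6}$ for $|w|\le1/(2|\gamma|)$. Let $Q$ be the resulting kernel over a full period, $\pi'$ the image of $\phi$, and $\pi=\Law(X(0))$. Lemma \ref{L2}(b) with $\eta=|\gamma|$ and Lemma \ref{L1} give $\|\pi'\otimes Q-\pi\otimes P\|\le C\kappa$. Hence $\|\pi'-\pi\|\le C\kappa$ and $\|\pi\otimes(Q-P)\|\le C\kappa$. Since $\pi$ is invariant for $P$, each of the $n$ terms in
\[
\Law(\mathbf X)-\Law(\mathbf Y)=\sum_{j=0}^{n-1}\pi\otimes P^{\otimes j}\otimes(P-Q)\otimes Q^{\otimes(n-1-j)}
\]
has norm at most $C\kappa$. \qed

\appendix
\section{Calculation of the constants}\label{App}
Integrating out $x_2,\ldots,x_n$ turns $(p_+-p_-)\varphi$ into the same function for $n=1$. Hence $B_n\ge B_1$.

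For $n=1$, the Fourier transform of $(p_+-p_-)\varphi$ is $\frac{i^3}2r(1-r)uv(u-v)\widehat\varphi(u,v)$. Introduce the independent standard normal variables $\eta=(G_0+G_1)/\sqrt{2(1+r)}$ and $\zeta=(G_0-G_1)/\sqrt{2(1-r)}$, and put $\theta=(1-r)/(1+r)$. Using $4uv=(u+v)^2-(u-v)^2$ and inverting, we find
\[
p_+(\mathbf G)-p_-(\mathbf G)=\frac{r}{2\sqrt{2(1-r)}}\,\zeta\,(w-\zeta^2),\qquad w=3+\theta(\eta^2-1)>0 .
\]
For fixed $w>0$,
\[
\E|\zeta(w-\zeta^2)|=\sqrt{2/\pi}\int_0^\infty|w-2y|e^{-y}dy=\sqrt{2/\pi}\,\bigl(w-2+4e^{-w/2}\bigr).
\]
Since $\E[w]=3$ and $\E[e^{-w/2}]=e^{-(3-\theta)/2}(1+\theta)^{-1/2}$, the formula for $B_1$ follows.

For the limit, put $\xi_j=(G_j-rG_{j-1})/\sqrt{1-r^2}$ and $\xi_j'=(G_{j-1}-rG_j)/\sqrt{1-r^2}$. Each of these sequences consists of independent standard normal variables. The covariance $\E[\xi_j\xi'_k]$ is $0$ for $k<j$, is $-r$ for $k=j$, and is $(1-r^2)r^{k-j-1}$ for $k>j$. Hence $\sum_{j\le n}H(\xi_j)$ has variance $6n$, while
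\[
\frac1n\mathrm{Var}\sum_{j=1}^n\frac{H(\xi_j)-H(\xi_j')}2\to
3\left(1+r^3-\frac{(1-r^2)^3}{1-r^3}\right)=\frac{9r^2(1+r)}{1+r+r^2}.
\]
The summands are stationary, have all moments and are strongly mixing at a geometric rate. So both sums, divided by $\sqrt n$, are asymptotically normal \cite[Theorem 18.5.3]{IL}. Their second moments are bounded, so their first absolute moments converge as well. The terms $H(G_0)$ and $H(G_n)$ are negligible. Thus $B_n/A_n$ tends to the ratio of the limiting standard deviations, which is the value in Proposition \ref{Prop}.

\end{document}
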